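# Exact order of the worst case for minimization on the convex hull of a point set in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Botkin and Stoer gave a finite recursive method, working in barycentric coordinates, for minimizing a strictly convex quadratic function on the convex hull of $m$ points in $R^n$. It is shown that for every fixed $n\ge3$ the outermost loop of this method makes $\Theta(m^n)$ iterations in the worst case, in exact arithmetic. The lower bound holds for orthogonal projection problems started at the nearest of the given points. Thus the method can pass through a constant fraction of all $n$-element subsets, although the convex hull has only $O(m^{\lfloor n/2\rfloor})$ faces. The same order is obtained for the major cycles of Wolfe's nearest point method with its original insertion rule. For the nonrecursive variant of Botkin and Stoer, no bound in terms of $m$ and $n$ exists, even for four points in $R^3$.

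**Keywords** Nearest point in a polytope · Barycentric coordinates · Gradient projection · Wolfe's method · Lower bounds

## 1 Formulation of the problem

Suppose that $\mathcal Z\subset R^n$ consists of the points $z^1,\dots,z^m$ and that $f$ is strictly convex and quadratic. In barycentric coordinates, the minimization of $f$ on $\operatorname{co}\mathcal Z$ reads

$$\text{minimize}\quad g(\alpha):=f\Big(\sum_i\alpha_iz^i\Big)\quad\text{on}\quad\Lambda:=\Big\{\alpha\ge0:\ \sum_i\alpha_i=1\Big\}.\tag{1}$$

For $\alpha\in\Lambda$ and $h\in R^m$, let $p=p(\alpha,h)$ be the projection of $-h$ onto the tangent cone of $\Lambda$ at $\alpha$. Its components are

$$p_i=\tau-h_i\quad(\alpha_i>0),\qquad p_i=\max\{\tau-h_i,0\}\quad(\alpha_i=0),\tag{2}$$

where the *threshold* $\tau$ is determined by $\sum_ip_i=0$ (Botkin and Stoer 2005, Proposition 4 and Remark 1). Their finite method is the following. We keep its number and condense its steps.

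**Algorithm 4** Given $\Lambda$ and $\alpha^0\in\Lambda$, do the following for $k=0,1,\dots$

*Step 1:* Put $\alpha:=\alpha^k$ and $h:=\nabla g(\alpha)$. If $p(\alpha,h)=0$, return $\alpha$.

*Step 2:* Update $\alpha$ by an exact line search within $\Lambda$ along $p(\alpha,h)$; a zero direction gives a zero step. Repeat this with the same $h$ as long as the number of zero coordinates increases.

*Step 3:* If $\alpha$ has no zero coordinate, move it towards a minimizer of $g$ on the affine hull of $\Lambda$, as far as $\Lambda$ permits. If that minimizer is reached, return it.

*Step 4:* Call the algorithm for the smallest face containing $\alpha$, with initial point $\alpha$ and with all other coordinates removed. The result is $\alpha^{k+1}$.

Botkin and Stoer prove that every call terminates with a minimizer of $g$ on its simplex. A *major iteration* will mean a pass of the outermost call that gets beyond Step 1. Let $M(m,n)$ be the largest number of major iterations over all $\mathcal Z$, $f$ and $\alpha^0$. Arithmetic is exact throughout.

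Their proof bounds $M(m,n)$ by the number of faces of $\Lambda$, which is exponential in $m$. In their experiments with $n=20$, a few hundred iterations sufficed for up to 80,000 points. They also point out that faces of $\Lambda$ need not correspond to faces of $\operatorname{co}\mathcal Z$. For fixed $n$, the latter has only $O(m^{\lfloor n/2\rfloor})$ faces (McMullen 1970). We determine how much this discrepancy can cost. Put

$$U(m,n):=\sum_{i=0}^n\binom mi .$$

**Theorem 1** *Let $n\ge3$, $m\ge4n+4$ and $q:=\lfloor m/(2n+2)\rfloor-1$. Then*

$$2q^n\le M(m,n)\le U(m,n).\tag{3}$$

*The lower bound holds for a function $f(x)=|x-x^c|^2$, with the point of $\mathcal Z$ nearest to $x^c$ as the initial point.*

Hence $M(m,n)=\Theta(m^n)$ for fixed $n\ge3$. In $R^3$ the number of iterations is cubic, while the number of faces of the polytope is linear. In the whole range of the theorem, (3) gives $(m/8n)^n\le M(m,n)\le(em/n)^n$.

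The closest earlier results concern the method of Wolfe (1976). De Loera, Haddock and Rademacher (2020) gave an exponential example for the rule that inserts an improving point of least norm. They also record the upper bound obtained by counting subsets. Disser and Mosis (2026) obtained $\Omega(2^{m/2})$ steps for Wolfe's original rule. In both examples the dimension grows with $m$.

The general reduction of Disser and Mosis turns a linear program with $n-1$ equations into a point set in $R^n$, with one insertion for each pivot. For fixed $n$ it therefore yields at most $O(m^{n-1})$ steps, whichever program is used. Our construction passes this limit and reaches the order of the counting bound.

**Theorem 2** *Let $m,n,q$ be as in Theorem 1. The worst-case number of major cycles of Wolfe's method, with its original insertion rule and started at the nearest point of $\mathcal Z$, lies between $2q^n$ and $U(m,n)$.*

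Three ingredients of the proof are borrowed. The alternately tilted constraints of section 3 follow the idea of deformed products (Klee and Minty 1972; Amenta and Ziegler 1999). Scaling the columns of a linear program to prescribe an order of insertion is a familiar device. The embedding of a linear program as a nearly flat point set is that of Disser and Mosis.

Such scaling keeps one point permanently in the support and so leaves only $n-1$ places for counting. The main new step is to exchange this point repeatedly, and to restart the whole count each time, without an additional dimension. For Algorithm 4 we must also control the threshold in (2), which would otherwise admit all later replacements at once.

The upper bound is proved in section 2, and the lower bounds in sections 3 and 4. Section 5 shows that no such upper bound survives if the recursion is omitted.

## 2 An upper bound for the number of iterations

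**Proposition 1** *For all $m$ and $n$, Algorithm 4 makes at most $U(m,n)$ major iterations. Including all recursive calls, it makes at most $2m\,U(m,n)$ line searches.*

*Proof* Let $V$ be the set of minimal values of $g$ on the faces of $\Lambda$. Suppose that $x$ minimizes $f$ on the convex hull of a subset of $\mathcal Z$ and that $\nabla f(x)\ne0$. The points with positive barycentric coordinates lie in the hyperplane through $x$ orthogonal to $\nabla f(x)$. By Carathéodory's theorem, $x$ minimizes $f$ on the convex hull of at most $n$ of them. Allowing one more value for $\nabla f(x)=0$, we get $|V|\le U(m,n)$. The major iterations end with strictly decreasing values in $V$, which proves the first claim.

Now cut the entire run at the beginning of each pass, in any call, that has $k\ge1$ and gets beyond Step 1. Such a pass starts at a nonminimal value in $V$ and decreases $g$. So there are at most $|V|$ pieces. Apart from terminating tests, a piece consists of one pass followed by the first passes of nested calls, and hence of at most $m$ passes.

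Only the first line search of a piece can enlarge the support. Indeed, a nested call starts with full support. Moreover, when a line search is repeated in Step 2, all zero coordinates satisfy $h_i\ge\tau$ for the old threshold, and the sum of $\tau-h_i$ over the new support is nonnegative. The new threshold is therefore at most $\tau$, and the zero coordinates stay zero.

Each line search other than the last one of its pass reduces the size of the support. Thus a piece contains at most $2m$ line searches. □

In particular, the number of arithmetic operations is polynomial in $m$ for fixed $n$.

## 3 A long sequence of simplexes

Put $d:=n-1$. Let $\varphi_1,\dots,\varphi_N$ be affine functions on $R^d$ with gradients $a_1,\dots,a_N$. A set $S$ of $d+1$ indices is a *frame* if its gradients span $R^d$ and

$$\sum_{i\in S}\mu_ia_i=0\quad\text{with all }\mu_i>0 .$$

Any $d$ of these gradients are then linearly independent. The *top* of $S$ is $t:=\max S$. The *apex* $y(S)$ is the common zero of the $\varphi_i$ with $i\in S\setminus\{t\}$. Note that

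$$\sum_{i\in S}\mu_i\varphi_i(y)=\mu_t\varphi_t(y(S))\quad\text{for all }y\in R^d.\tag{4}$$

A *walk* is a sequence of frames $S_0,\dots,S_K$, each with $\varphi_t(y(S))>0$. The successor $S'$ of $S$ must arise by exchanging one index for an *entering* index $j\notin S$, subject to two conditions:

(W1) $\varphi_j(y(S))<0$, and $\varphi_i(y(S))>0$ for all $i<j$ with $i\notin S$.

(W2) Either $j<t$ and $t\in S'$ (an *ordinary step*), or $j=t+1$ (a *switch*). At a switch with $j<N$, we also require $\varphi_{j+1}(y(S))>0$.

**Proposition 2** *For $d\ge2$ and $q\ge1$ there are $N=2(q+1)d+2q-1$ functions and a walk with $K\ge2q^{d+1}$ such that:*

(a) *$S_0=\{1,\dots,d,t_0\}$ with $t_0=N-2q+2$, and the top of $S_K$ is $N$;*

(b) *every frame of the walk contains an index smaller than $t_0$;*

(c) *no $a_i$ with $i\ne t_0$ is a multiple of $a_{t_0}$.*

*Proof* Let $\theta:=1/(16q)$, $\eta:=\theta^d$ and $y_0:=0$. The functions of *level* $r$ are the floors

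$$F_{r,l}:=y_r+2q-l-(-1)^l\theta y_{r-1},\qquad 1\le r\le d,\quad 0\le l\le2q,$$

and, for $r<d$, the ceiling $C_r:=4q-y_r$. For $1\le k\le q$ define also

$$R_k:=y_{d-1}+y_d-k,\qquad T_k:=q+1-k-y_d-\eta\sum_{s<d}y_s .$$

We number the functions in the following order and identify them with their indices:

- first $F_{1,0},\dots,F_{d,0}$;
- then, for $r=1,\dots,d$ in turn, $F_{r,1},\dots,F_{r,2q}$, followed by $C_r$ if $r<d$;
- finally $R_1,T_1,R_2,T_2,\dots,R_q,T_q$.

Thus $T_1$ has the index $t_0$. At the point $(0,\dots,0,2q,\tfrac12)$ all functions are nonnegative, and all $R_k,T_k$ are positive. By (4), every frame whose top is some $R_k$ or $T_k$ satisfies $\varphi_t(y(S))>0$.

Put $L_r:=\{F_{1,2q},\dots,F_{r,2q}\}$ and $L_0:=\emptyset$. The functions of $L_r$ vanish exactly when $y_1=\dots=y_r=0$. All other functions of level at most $r$ are then positive.

*The inner sequences.* We define a sequence $D_r$ of sets of $r$ functions of level at most $r$. It leads from $L_{r-1}\cup\{F_{r,0}\}$ to $L_r$. Each of its steps satisfies (W1), among the functions of level at most $r$, at the common zero of the current set.

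For $D_1$ take $\{F_{1,0}\},\{F_{1,1}\},\dots,\{F_{1,2q}\}$. For $r\ge2$ and $l=0,2,\dots,2q-2$ in turn, take first the four sets below.

| Set | $y_{r-1}$ | Entering function |
|---|---|---|
| $L_{r-1}\cup\{F_{r,l}\}$ | $0$ | $F_{r,l+1}$ |
| $L_{r-2}\cup\{F_{r,l},F_{r,l+1}\}$ | $8q$ | $C_{r-1}$ |
| $L_{r-2}\cup\{C_{r-1},F_{r,l+1}\}$ | $4q$ | $F_{r,l+2}$ |
| $L_{r-2}\cup\{F_{r,l+1},F_{r,l+2}\}$ | $-8q$ | $F_{r-1,0}$ |

Continue with the sets of $D_{r-1}$, each enlarged by $F_{r,l+2}$. The last of them is the first row for $l+2$, or is $L_r$.

To check (W1), note that $F_{r,l'}=l-l'$ in the first row. In the second and third rows all floors of level $r-1$ are positive. In the second row $C_{r-1}=-4q$ and $F_{r,0}=l$, so that $F_{r,0}$ is positive or belongs to the set. In the third row $F_{r,l'}$ equals $l+1-l'$ for odd $l'$ and $l+\frac12-l'$ for even $l'$. In the fourth row $F_{r-1,0}=-6q$. Along the copy of $D_{r-1}$, the only function of level $r$ that can precede the entering one is $F_{r,0}=l+2>0$.

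The numbers of steps satisfy $K_1=2q$ and $K_r=q(4+K_{r-1})$. Hence $K_d\ge2q^d+4$.

*The frame property.* Call a set of $r$ functions of level at most $r$ *good* if every $v\in R^r$ with

$$v>0,\qquad v_s\le\theta^rv_r\quad(s<r)$$

is a combination of their gradients with strictly positive coefficients. Each set in $D_1$ is good. Adding an even floor of level $r$ to a good set of $r-1$ functions gives a good set. For this, give the new floor the coefficient $v_r$; the remainder $(v_1,\dots,v_{r-2},v_{r-1}+\theta v_r)$ satisfies the condition for $r-1$. The same substitution shows that the gradients of $L_r$ represent *every* positive vector of $R^r$ with positive coefficients.

For the last three rows of the table it thus suffices to consider the coordinates $r-1$ and $r$. Since $0<v_{r-1}<\theta v_r$, the vector $(v_{r-1},v_r)$ is a positive combination of $(\theta,1)$ and $(-\theta,1)$, and also of $(\theta,1)$ and $(-1,0)$. So all sets of $D_r$ are good. As $-\nabla T_k=(\eta,\dots,\eta,1)$, a good set of $d$ functions forms a frame together with $T_k$.

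*The walk.* Run through $D_1,D_2,\dots,D_d$, completing each set of $D_r$ by $F_{r+1,0},\dots,F_{d,0}$ and $T_1$. Each part ends where the next one begins. This leads from $S_0$ to $L_d\cup\{T_1\}$.

For $k<q$, continue from $L_d\cup\{T_k\}$ as follows. The common part $L_{d-2}$ is omitted, and the top is written last.

| Frame | $y_{d-1}$ at the apex | $y_d$ at the apex | Entering function |
|---|---|---|---|
| $F_{d-1,2q},F_{d,2q},T_k$ | $0$ | $0$ | $R_1$ |
| $F_{d,2q},R_i,T_k\ \ (i=1,\dots,k)$ | $i/(1+\theta)$ | $\theta y_{d-1}$ | $R_{i+1}$ |
| $F_{d,2q},T_k,R_{k+1}$ | $(q+1-k)/(\theta+\eta)$ | $\theta y_{d-1}$ | $C_{d-1}$ |
| $C_{d-1},T_k,R_{k+1}$ | $4q$ | $q+1-k-4q\eta$ | $T_{k+1}$ |
| $C_{d-1},R_{k+1},T_{k+1}$ | $4q$ | $k+1-4q$ | $F_{d,0}$ |
| $F_{d,0},R_{k+1},T_{k+1}$ | $(2q+k+1)/(1+\theta)$ | $\theta y_{d-1}-2q$ | $F_{d,1}$ |

These sets are frames, because $(\eta,1)$ is a positive combination of $(1,1)$ with either $(-\theta,1)$ or $(-1,0)$. From the second row on, the floors of level $d-1$ are positive. The remaining signs required by (W1) and (W2) are, row by row:

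1. All floors and ceilings outside the frame are positive, and $R_1=-1$.
2. All floors and ceilings outside the frame are positive. All $T_{i'}$ are positive because $(\theta+\eta)q<1$, and $R_{i'}=i-i'$. The step with $i=k$ is a switch.
3. We have $F_{d,0}=2q$ and $y_{d-1}>4q$.
4. All floors of level $d$ and all $R_i$ are positive, and $T_i=k-i$. This step is a switch.
5. We have $F_{d,0}=k+1-2q-\frac14<0$.
6. Since $y_{d-1}<3q$, we have $C_{d-1}>0$ and $F_{d,1}=2\theta y_{d-1}-1<0$.

The last step leads to $L_{d-2}\cup\{F_{d,0},F_{d,1},T_{k+1}\}$. This is the second set of $D_d$, completed by $T_{k+1}$. Follow $D_d$ from there to $L_d\cup\{T_{k+1}\}$, and repeat until $L_d\cup\{T_q\}$ is reached.

The walk has at least $q(K_d-1)\ge2q^{d+1}$ steps and satisfies (a) and (b). Finally, the conditions defining a walk persist under small changes of the functions. Since $d\ge2$ and all gradients are nonzero, a small change of $a_{t_0}$ gives (c). □

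## 4 Realization of the sequence by a point set

Fix the walk of Proposition 2, and let $x^c:=(0,\dots,0,-1)\in R^n$ and $f(x):=|x-x^c|^2$. The point with *index* $i$ and *weight* $w>0$ is

$$z=\big(A(z),\ \delta w\varphi_i(0)\big)\in R^d\times R,\qquad A(z):=wa_i .$$

We use two kinds of points:

- for every $i$, a *long* point of weight $\gamma_i\varepsilon^i$;
- for every $i\ge t_0$, a *short* point of weight $\varepsilon^{i+1}$.

Here $\gamma_i=1$ for $i\le t_0$. The other $\gamma_i$ are defined below and have positive limits as $\varepsilon\to0$. We first choose $\varepsilon>0$ small, and then $\delta>0$ small. Unless $\delta$ appears in them, the symbols $O$ and $\Theta$ refer to $\varepsilon\to0$.

Each frame $S$ of the walk is represented by a set $P$ of $n$ points. For $S_0$ take the long points $1,\dots,d$ and the short point $t_0$. An ordinary step brings in the long point of the entering index, and a switch brings in its short point. A point stays until its index leaves the frame. Thus the top has weight $\varepsilon^{t+1}$, and the other weights in $P$ are at least of order $\varepsilon^t$.

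The vectors $A(z)$, $z\in P$, are the vertices of a simplex in $R^d$ with $0$ in its interior. Hence there are unique $y\in R^d$ and $\lambda\in R$ such that

$$\ell(z):=w\varphi_i(y)\quad\text{equals }\lambda\text{ for all }z\in P.\tag{5}$$

We use the notation $\ell(z)$ for points outside $P$ as well. Substitute $\varphi_i(y)=\lambda/w$ into (4). This gives the first of the estimates

$$\lambda=\varepsilon^{t+1}\big(\varphi_t(y(S))+O(\varepsilon)\big)>0,\qquad y=y(S)+O(\varepsilon).\tag{6}$$

The second follows because $\varphi_i(y)=O(\varepsilon)$ for $i\in S\setminus\{t\}$.

Each index $j>t_0$ enters at exactly one switch. With $y$ and $\lambda$ taken just before that switch, put

$$\gamma_j:=\frac{n\lambda}{-\varepsilon^j\varphi_j(y)}.\tag{7}$$

The right side involves only the $\gamma_i$ with $i<j$. By induction and (6), $\gamma_j$ tends to $n\varphi_t(y(S))/|\varphi_j(y(S))|>0$. The effect of (7) is that the long point $j$ has $\ell=-n\lambda$ at its switch. It cancels the contribution of $P$ to the threshold.

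**Proposition 3** *Consider a step from $P$ to $P'$ with entering index $j$. Let $J$ consist of the long point $j$ for an ordinary step, and of both points of index $j$ for a switch. Put*

$$\tau:=\frac{n\lambda+\sum_{z\in J}\ell(z)}{n+|J|}.$$

*For sufficiently small $\varepsilon$ the following holds:*

(a) *$\tau<0$, $\ell<\tau$ on $J$, and $\ell>\tau$ at all other points;*

(b) *$\sum_{z\in P\cup J}(\tau-\ell(z))A(z)\ne0$;*

(c) *the quantities $\ell',\lambda'$ belonging to $P'$ satisfy $\ell'>\lambda'$ on $(P\cup J)\setminus P'$.*

*Proof* (a) Every point of index $i<j$ has $\ell>0$. For $i\in S$ this follows from (5) and $\lambda>0$, and otherwise from (W1) and (6).

In an ordinary step the long point $j$ has $\ell=-\Theta(\varepsilon^j)$. The number $\lambda$ and the values at all other points of index at least $j$ are $O(\varepsilon^{j+1})$. Hence $\tau=-\Theta(\varepsilon^j)$, and (a) follows.

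In a switch the long point $j$ has $\ell=-n\lambda=-\Theta(\varepsilon^j)$, and the short point has a value $\ell_0=-\Theta(\varepsilon^{j+1})$. So $\tau=\ell_0/(n+2)$ exceeds both values. The points of index $j+1$ have $\ell>0$ by (W2). Those of higher index have $\ell=O(\varepsilon^{j+2})$.

(b) The coefficients on $P$ equal $\tau-\lambda$. Those on $J$ are positive, with sum $n(\lambda-\tau)$. Let $i$ be the least index in $P\cup J$. By Proposition 2(b), $i<t_0$. The point with this index has weight $\varepsilon^i$ and either lies in $P$ or is the only member of $J$. Its coefficient therefore has modulus at least $\lambda-\tau$. All other weights are $O(\varepsilon^{i+1})$, so this term cannot be cancelled.

(c) Let $\beta,\beta'>0$ be the barycentric coordinates of $0$ with respect to $A(P)$ and $A(P')$. The combinations of the functions $w\varphi_i$ with these coefficients are constant on $R^d$. Therefore

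$$\lambda'=\sum_{z\in P'}\beta'_z\ell(z)<\lambda=\sum_{z\in P}\beta_z\ell'(z).$$

Since $\ell'=\lambda'$ on $P\cap P'$, the leaving point has $\ell'>\lambda'$. After a switch, the long point $j$ has $\ell'=(\gamma_j/\varepsilon)\lambda'>\lambda'$. □

Proposition 3 does not involve $\delta$. It is also unaffected by an invertible linear substitution for $y$, a freedom that we use in Proposition 5.

**Proposition 4** *Fix $\varepsilon$ as in Proposition 3, and let $\delta$ be sufficiently small. For each $P$, the projection of $x^c$ onto the affine hull of $P$ has barycentric coordinates $\alpha(P)$ that are positive on $P$. For each step of the walk, one major iteration of Algorithm 4 leads from $\alpha(P)$ to $\alpha(P')$.*

*Proof* We have $\langle(\delta y,1),z\rangle=\delta\ell(z)$. So $(\delta y,1)$ is normal to the affine hull of $P$, and the projection is

$$x=x^c+\rho\,(\delta y,1),\qquad \rho=\frac{1+\delta\lambda}{1+\delta^2|y|^2}>0.$$

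Its first $d$ coordinates are $O(\delta)$. Hence $\alpha(P)\to\beta>0$ as $\delta\to0$. The gradient of $g$ at $\alpha(P)$ has the components

$$h_z=2\langle x-x^c,z\rangle=2\rho\delta\,\ell(z).\tag{8}$$

By (2) and Proposition 3(a), the search direction is a positive multiple of the vector with components $\tau-\ell(z)$ on $P\cup J$ and $0$ elsewhere. Along this vector the initial slope of $g$ is negative and $O(\delta)$. By Proposition 3(b), the second derivative is bounded away from zero. The step length is therefore positive and $O(\delta)$, and no coordinate of $P$ vanishes.

Thus Step 2 ends after one line search, with support $P\cup J$. This is a proper subset of the points, so Step 3 is skipped. By the theorem of Botkin and Stoer, Step 4 returns a minimizer on the face spanned by $P\cup J$.

By (8) for $P'$ and Proposition 3(c), $\alpha(P')$ is such a minimizer, and every minimizer is supported on $P'$. Since $P'$ is affinely independent, there is no other one. □

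It remains to reach the first set $P$ from the nearest point. Write $a_{t_0}=-\sum_{i=1}^db_i$, where $b_i=\mu_ia_i$ and $\mu_i>0$. Choose the linear coordinates in $R^d$ so that $b_1,\dots,b_d$ have the Gram matrix

$$I-\frac{1-\kappa}{d}\,E,\qquad\kappa:=\varepsilon^{2N+2},\tag{9}$$

where $E$ is the matrix of ones. This is possible because the eigenvalues $1$ and $\kappa$ are positive.

**Proposition 5** *In these coordinates, for small $\varepsilon$ and then small $\delta$, the short point $t_0$ is the point nearest to $x^c$. Started there, Algorithm 4 reaches the vector $\alpha(P)$ belonging to $S_0$ after $d$ major iterations.*

*Proof* We establish strict inequalities for $\delta=0$. They persist for small $\delta$, because the supports involved are affinely independent already for $\delta=0$.

Put $\sigma:=\varepsilon^{t_0+1}$. Every $a_i$ is a combination of $b_1,\dots,b_d$ with coefficients independent of $\varepsilon$. By (9) and Proposition 2(c), $|a_{t_0}|^2=\kappa d$ and $|a_i|=\Theta(1)$ for $i\ne t_0$. All weights are at least of order $\varepsilon^{N+1}$. Hence $|A(z)|$ is smallest at the short point $t_0$, which proves the first claim.

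Let $Q_s$ consist of this point and the long points $1,\dots,s$. For $s<d$, let $(X,0)$ be the projection of $x^c$ onto the affine hull of $Q_s$. Denote its barycentric coordinates by $\alpha_0$ (for the short point) and $\alpha_1,\dots,\alpha_s$. Put $\xi_i:=\alpha_i\varepsilon^i/\mu_i$ for $1\le i\le s$ and $\xi_i:=0$ for $s<i\le d$. Then (9) gives

$$\langle X,b_i\rangle=\xi_i-\nu,\qquad \nu:=\frac{1-\kappa}d\sum_i\xi_i+\kappa\sigma\alpha_0 .$$

Optimality means that $\langle X,A(z)\rangle$ has a common value $c$ on $Q_s$, that is,

$$\xi_i-\nu=c\mu_i\varepsilon^{-i}\quad(i\le s),\qquad c\Big(1+\sigma\sum_{i\le s}\mu_i\varepsilon^{-i}\Big)=\sigma(d-s)\nu .$$

It follows that $\xi_i=\nu(1+O(\varepsilon))$ for $i\le s$, and then that $\nu=\kappa\sigma\alpha_0\big(d/(d-s)+O(\varepsilon)\big)$. Since the barycentric coordinates sum to one,

$$\alpha_0=1+O(\varepsilon),\qquad\nu=\Theta(\kappa\sigma),\qquad\alpha_i=\Theta(\nu\varepsilon^{-i})\quad(1\le i\le s).$$

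So the minimizer on $\operatorname{co}Q_s$ has full support. For $s=d$ this is known from Proposition 4.

At the minimizer for $s<d$, the long point $s+1$ has $h_z=-\Theta(\nu\varepsilon^{s+1})$. Every other component of $h$, including the value $2c$ on $Q_s$, is $O(\nu\varepsilon^{s+2})$. By (2), only the point $s+1$ enters.

Scale the direction so that its components are $s+1$ at this point and $-1$ on $Q_s$. The initial slope is $O(\nu\varepsilon^{s+1})$. The second derivative is $\Theta(\varepsilon^2)$, since the point $1$ dominates. The step length $O(\nu\varepsilon^{s-1})$ is thus smaller than every coordinate on $Q_s$. The recursive call is made for $Q_{s+1}$, and the claim follows by induction. □

*Proof of Theorem 1* The upper bound is Proposition 1. The construction uses

$$N+2q-1=2q(n+1)+2n-4\le m$$

points. Complete them to $m$ points by adding $(0,\dots,0,H)$ for $H=1,2,\dots$ These are farther from $x^c$ than the initial point. They never enter during the iterations considered, since their components of $h$ are positive and all thresholds above are negative. By Propositions 2, 4 and 5, Algorithm 4 makes at least $d+K\ge2q^n$ major iterations. □

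We turn to Wolfe's method. It maintains a *corral*: an affinely independent set $P$ such that the projection $x$ of $x^c$ onto its affine hull lies in the relative interior of $\operatorname{co}P$. A major cycle adds a point minimizing $\langle x-x^c,z\rangle$. It then moves $x$ towards the projection of $x^c$ onto the affine hull of the current set, deleting a point whenever its coordinate vanishes, until a corral is reached.

*Proof of Theorem 2* The values of $f$ at successive corrals decrease strictly (Wolfe 1976) and belong to the set $V$ of section 2. This gives the upper bound.

For the lower bound use a single point of weight $\varepsilon^i$ for each index $i$, and complete the set to $m$ points as before. The computation in Proposition 5, with $\sigma=\varepsilon^{t_0}$, shows that the method starts at the point $t_0$ and passes through the corrals $Q_1,\dots,Q_d$.

Now consider a step of the walk. Estimate (6) holds with $\varepsilon^t$ in place of $\varepsilon^{t+1}$. So $\ell$ is positive at indices below $j$, equals $-\Theta(\varepsilon^j)$ at $j$, and is $O(\varepsilon^{j+1})$ above $j$. As in Proposition 4, both $P$ and $P'$ are corrals for small $\delta$, and (8) holds. The method therefore adds the point $j$.

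The set $P\cup P'$ spans an $n$-dimensional simplex, which lies on the same side of its facet $P$ as $x^c$ and does not contain $x^c$. Hence $x$ moves through this simplex towards $x^c$ until it meets another facet. On the way, its first $d$ coordinates are $O(\delta)$.

The convex combinations of $A(P\cup P')$ that represent $0$ form the segment from $\beta$ to $\beta'$. Only its two ends have a zero coordinate, and each has exactly one. So the images in $R^d$ of the facets other than $P$ and $P'$ have a positive distance from $0$, independent of $\delta$. For small $\delta$, the point $x$ therefore arrives in the relative interior of the facet $P'$, and the cycle ends with the corral $P'$. The method follows the whole walk. □

*Remark 1* The major iterations above are determined by finitely many strict inequalities. They persist under small perturbations, so the points may be taken rational and in general position. They also do not depend on which minimizer is chosen in Step 3 of a recursive call. The examples are badly scaled, and we make no claim about random or well-conditioned data.

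*Remark 2* For fixed $n\ge3$, the worst-case number of line searches in all calls together lies between $\Omega(m^n)$ and $O(m^{n+1})$. Its exact order is not determined here, nor is that of $M(m,2)$.

## 5 An example for the method without recursion

Algorithm 3 of Botkin and Stoer also begins with Steps 1 and 2. It then takes the smallest face containing $\alpha$ and moves towards a minimizer of $g$ on its affine hull, as far as $\Lambda$ permits. The resulting point is $\alpha^{k+1}$, and no recursive call is made.

For four points in $R^3$, Algorithm 4 needs at most $U(4,3)=15$ major iterations. Algorithm 3 has no such bound. The cause is the repeated release of one constraint, a form of the zigzagging studied by Wolfe (1972).

**Proposition 6** *For every integer $K\ge1$ there are four affinely independent points in $R^3$, a strictly convex quadratic $f$ and an initial point for which Algorithm 3 has not stopped after $K$ iterations.*

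*Proof* Take orthonormal coordinates $(u,v,w)$ on the affine hull of $\Lambda\subset R^4$, with origin $(\frac13,\frac13,\frac13,0)$ and with $w$ a positive multiple of $\alpha_4$. In the open ball of radius $\frac13$ about the origin, $\Lambda$ is given by $w\ge0$. Let $\mathcal Z$ consist of the vertices of $\Lambda$ in these coordinates. With $\gamma:=1/(200K)$ and $\eta>0$, put

$$f(u,v,w):=\tfrac12v^2-\gamma(3u+4w)+\tfrac\eta2\big((u+2w)^2+w^2\big).$$

The unconstrained minimizer is $(\gamma/\eta)(7,0,-2)$.

Consider an iteration from $(u,\pm5\gamma,0)$ in the limit $\eta\to0$. The negative gradient $\gamma(3,\mp5,4)$ points into $\Lambda$. The line search ends at the interior point $(u+6\gamma,\mp5\gamma,8\gamma)$, so it is not repeated. The move towards the unconstrained minimizer has the direction $(7,0,-2)$ and stops at $(u+34\gamma,\mp5\gamma,0)$.

Start at $(0,5\gamma,0)$. The first $K$ limiting iterations stay inside the ball. Each operation is continuous in its initial point and in $\eta\ge0$, because the curvature along the search direction is positive and the plane $w=0$ is met transversally. For small $\eta$, the iterates $\alpha^0,\dots,\alpha^K$ therefore lie in the ball and satisfy $\partial f/\partial w<0$. None of them is optimal. □
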